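# Tight Bounds on the Calling Context Needed by Golog Procedures with k Exits

Claude

*Autonomous unpublished manuscript*

## Abstract

The best way to resolve the nondeterministic choices of a Golog procedure depends on what its caller does afterwards. Beck and Lakemeyer proposed to learn procedures independently of their calling context. We determine what this costs when a procedure affects its caller only through one of $k$ exits and payoffs lie in $[0,1]$. Suppose every procedure stores $m$ policies, and a caller merely names one of them. For $k\ge3$ and programs without loops or recursion, of call depth $D$ and with at most $N$ invocations per execution, the loss against the hierarchical optimum is $O_k(\min\{1,\sqrt{DN}\,m^{-2/(k-2)}\})$. The policies are computed without knowledge of the callers, and can be learned from samples of the stochastic actions. We prove a matching lower bound for $D\ge2$ and $N\ge D^5$. While two policies suffice for two exits, three exits can force exponentially many, and approximating the optimal value becomes PSPACE-complete. With three exits and recursion, no computable bound on the number of policies exists.

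**Keywords:** Golog, Hierarchical Reinforcement Learning, State Abstraction

## 1 Introduction

In hierarchical reinforcement learning, a programmer supplies procedures with open choices, and the agent learns how to make them. There are two classical goals. A *recursively optimal* agent solves each procedure once and reuses the solution everywhere [8]. This is cheap, but ignores which result the caller would prefer. A *hierarchically optimal* agent behaves as well as the program permits [1]. Its choices may then depend on the entire call stack, and the number of stacks can be exponential in the size of the program.

Beck and Lakemeyer [4] meet this conflict in the action language Golog. They derive first-order state abstractions from a program, but expand all procedure calls in place, and the abstractions soon become too large. As a remedy, they propose to learn each procedure body independently of its calling context. They leave open how this can be done without giving up optimality.

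In this paper we determine how much a procedure has to be told about its caller. We assume that it affects the caller only through one of $k$ exits, and that payoffs lie in $[0,1]$. Each procedure keeps a library of $m$ policies, and a call passes down only the name of one of them. The case $m=1$ is complete independence of context, and unbounded $m$ gives hierarchical optimality.

More precisely, consider programs without loops or recursion that have call depth at most $D$ and at most $N$ invocations per execution. For $k\ge3$, $D\ge2$ and $N\ge D^5$, we show that the worst-case loss of the best libraries is

$$\Theta_k\Big(\min\big\{1,\ \sqrt{DN}\;m^{-2/(k-2)}\big\}\Big).$$

In other words, for all $\varepsilon$ below a constant depending on $k$, the context needed for $\varepsilon$-optimal execution is

$$\frac{k-2}{4}\,\log_2\frac{DN}{\varepsilon^2}\ \pm\ O_k(1)\quad\text{bits.}$$

The upper bound holds for all $D$ and $N$. It is attained by libraries that are built bottom-up and serve all callers at once. For comparison, the established technique covers the possible exit values by a grid [13, 20, 24]. In our setting it needs about $(N/\varepsilon)^{k-2}$ policies, even after the exit values have been normalized. With three exits and bounded depth, for example, the correct order is $N^{1/4}\varepsilon^{-1/2}$ instead of $N/\varepsilon$.

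Since $N$ can be exponential in the size of a program, one might hope that small programs need less context. We show that they do not. There are programs with three exits and $O(n)$ procedures of bounded size that succeed almost always, but almost never with fewer than $2^n$ policies per procedure. Approximating the value of finite three-exit programs is PSPACE-complete, whereas it takes polynomial time for two exits. If recursion is allowed, three exits make approximation impossible.

The paper is organized as follows. Sections 2 and 3 introduce the model. Section 4 proves a geometric lemma, which Section 5 uses to construct and learn libraries. Section 6 gives the matching lower bound, and Section 7 treats small and recursive programs. We close with related work and conclusions.

## 2 Golog Procedures and Their Exits

Golog [15] builds programs from the actions of a situation calculus theory, using tests, conditionals, nondeterministic choices, loops and procedures. In [4], a stochastic action has finitely many observable outcomes. Their distribution is unknown, but constant on each cell of a known finite partition of the situations. Loops are unrolled and recursion is excluded. We need only the resulting control structure, with the calls left unexpanded.

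**Definition 2.1**
A *$k$-exit program* is a finite set of procedures, one of which is the *main* procedure, together with a payoff vector $w\in[0,1]^k$. The body of a procedure is a finite acyclic graph with an entry node. Each node is one of the following:

- a *choice node*, where the agent selects a successor;
- a *chance node*, where a successor is drawn from a given distribution;
- a *call node*, which names a procedure $Q$ and has successors $v_1,\dots,v_k$, where execution resumes at $v_i$ if $Q$ returns through exit $i$;
- an *exit node*, labelled by an element of $\{1,\dots,k\}$.

The agent receives $w_i$ if the main procedure returns through exit $i$, and $0$ if it never returns. The program is *finite* if no procedure calls itself, directly or indirectly.

In a finite program, the *depth* $D_P$ of a procedure $P$ is one plus the largest depth of a procedure it calls. Its *number of invocations* $N_P$ is one plus the largest sum of $N_Q$ over the call nodes on a path through its body. Both equal $1$ if $P$ makes no calls. The depth and number of invocations of the program are those of its main procedure. In algorithmic statements, all numbers are rational and written in binary.

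To read a Golog program in this way, we regard a Golog procedure together with its ground or abstract starting state as one procedure. The nodes are the configurations of its body. We assume that the rest of the execution depends on what the call did only through which of $k$ mutually exclusive formulas holds on return. Over a finite domain this can always be arranged by taking the final states as exits. It holds with small $k$ if the procedure works on local fluents and reports one of a few results. Our bounds on library size do not depend on the number of nodes.

Conversely, after unfolding each body into a tree, a $k$-exit program can be written in Golog with **nondet**, stochastic actions, conditionals, calls and a single $k$-valued fluent. Our lower bounds therefore apply to propositional Golog programs.

**Example 2.2**
A procedure *deliver* ends with a box delivered, returned to the depot, or lost. A cautious driver delivers or returns the box with probability $1/2$ each. A bold driver delivers it with probability $3/4$ and loses it otherwise. If the caller values the three exits at $(1,t,0)$, boldness is better exactly when $t<1/2$. The number $t$ depends on everything the callers can still do with a returned box.

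Discounted rewards in $[-1,1]$ that are determined by the current node fit the definition at the price of two more exits. After an action with reward $r$, stop with probability $1-\gamma$, and in that case pay $1$ with probability $(1+r)/2$ and $0$ otherwise. Every caller passes these two results upwards, and normal termination pays $1/2$. The expected payoff is then $\frac12+\frac{1-\gamma}2\,\mathbb E\sum_t\gamma^tr_t$.

## 3 Hierarchical Markov Decision Processes

A *policy* may use the whole history of an execution, including the call stack. The supremum $V$ of the expected payoff over all policies is the *hierarchical optimum*.

Let $\Delta_k$ be the set of distributions on the exits, with vertices $e_1,\dots,e_k$. For every node $v$ of a finite program we define a set $K(v)\subseteq\Delta_k$, and we write $K_P$ for the set at the entry of $P$.

- At an exit node labelled $i$, $K(v)=\{e_i\}$.
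- At a choice node, $K(v)$ is the convex hull of the sets of its successors.
- At a chance node with distribution $p$, $K(v)=\sum_{v'}p(v')K(v')$.
- At a call of $Q$, $K(v)=\{\sum_i\mu_i\alpha_i\mid\mu\in K_Q,\ \alpha_i\in K(v_i)\}$.

These sets are compact and convex. By induction, $K(v)$ is the set of exit distributions that policies can achieve from $v$. In the case of a call, observe that conditioning on exit $i$ leaves a mixture of policies from $v_i$, whose exit distribution lies in $K(v_i)$. Hence $V=\max_{\mu\in K_{\mathrm{main}}}\langle w,\mu\rangle$.

**Definition 3.1**
A *system of libraries of size $m$* assigns at most $m$ *variants* to each procedure. A variant of $P$ selects a successor at every choice node of $P$, and a variant of the callee at every call node of $P$. Its decisions may be randomized, and may depend on the path taken and decisions made so far in the current invocation of $P$, but on nothing else. We write $V_m$ for the supremum of the expected payoff over all such systems and all variants of the main procedure.

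A variant thus has a fixed exit distribution, and a call passes $\log_2m$ bits of context. We write $L_P$ for the set of exit distributions of the variants of $P$.

Suppose the callees of $P$ have libraries. Define $K'(v)$ and $K'_P$ like $K(v)$ and $K_P$, but with $\operatorname{conv}L_Q$ in place of $K_Q$ at each call node. For a *pseudo-reward* $w\in[0,1]^k$, one pass of backward induction yields a deterministic variant that maximizes $\langle w,\mu\rangle$ over $K'_P$. We call it *greedy* for $w$. It is a table with one decision per node.

We compare distributions in the Hellinger distance $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. It is a metric and satisfies

$$\tfrac12h(\mu,\nu)^2\ \le\ \tfrac12\|\mu-\nu\|_1\ \le\ h(\mu,\nu).$$

In particular, expected payoffs differ by at most $h(\mu,\nu)$. We use the following standard property.

**Lemma 3.2**
For distributions $\mu,\nu$ on a finite index set and $\alpha_i,\beta_i\in\Delta_k$,

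$$h\Big(\sum_i\mu_i\alpha_i,\ \sum_i\nu_i\beta_i\Big)^2\le h(\mu,\nu)^2+\max_ih(\alpha_i,\beta_i)^2 .$$

*Proof.* Write $h^2=2(1-\rho)$, where $\rho(\mu,\nu)=\sum_i\sqrt{\mu_i\nu_i}$. Applying the Cauchy–Schwarz inequality at each exit shows that the two mixtures have affinity at least

$$\sum_i\sqrt{\mu_i\nu_i}\,\rho(\alpha_i,\beta_i)\ \ge\ \rho(\mu,\nu)\min_i\rho(\alpha_i,\beta_i).$$

Now use $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$. ∎

Below, $c_k$ and $C_k$ denote positive constants that depend only on $k$ and may change between statements.

## 4 Thinning Sets of Exit Distributions

A bounded convex set in $d$ dimensions can be approximated to Euclidean distance $\tau$ by a polytope with $O(\tau^{-(d-1)/2})$ vertices [6, 9]. We need the same bound for the Hellinger distance, which is much more demanding near the boundary of the simplex. The first step is a version that improves for thin sets.

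**Lemma 4.1**
Let $d\ge2$, let $0<\tau\le s_i\le1$ for $i=1,\dots,d$, and let $X\subseteq\prod_i[0,s_i]$ be a nonempty polytope. There is a set $Y\subseteq X$ with

$$|Y|\le C_d\,\tau^{-(d-1)/2}\prod_is_i^{1/4}$$

such that every point of $X$ is within $\ell_\infty$-distance $2\tau$ of $\operatorname{conv}Y$.

*Proof.* For an index $j$ and a sign $\sigma$, let $U_{j,\sigma}$ be the set of vectors $u$ with $u_j=\sigma$ and $|u_i|\le b_i:=\sqrt{s_j/s_i}$ for $i\ne j$. Every nonzero vector is a positive multiple of a vector in one of these $2d$ sets: choose $j$ to maximize $|u_j|\sqrt{s_j}$.

Fix $j$ and $\sigma$. Call $u\in U_{j,\sigma}$ a *grid direction* if each $u_i$ with $i\ne j$ is a multiple of $\tau/d$. For every grid direction choose a maximizer $x(u)$ of $\langle u,\cdot\rangle$ on $X$, and put

$$z_i(u)=x_i(u)/s_i+u_i/b_i\in[-1,2]\qquad(i\ne j).$$

Cut $[-1,2]$ in coordinate $i$ into $n_i=\lceil3(d\sqrt{s_is_j}/\tau)^{1/2}\rceil$ equal intervals. For each product cell that contains some $z(u)$, select one such direction $u'$ and put $x(u')$ into $Y$.

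Since $\sqrt{s_is_j}\ge\tau$, we have $n_i\le4\sqrt d\,(s_is_j)^{1/4}\tau^{-1/2}$. Multiplying over $i\ne j$, using $d\ge2$, and summing over $j$ and $\sigma$ gives the bound on $|Y|$.

Let $u$ be a grid direction and $u'$ the direction selected for its cell. Write $x=x(u)$ and $x'=x(u')$. We have $\langle u',x-x'\rangle\le0$ and $u_j=u'_j$. Using $\alpha\beta\le(\alpha+\beta)^2/4$ in each coordinate, we obtain

$$\langle u,x-x'\rangle\le\sum_{i\ne j}(u_i-u_i')(x_i-x_i')\le\frac14\sum_{i\ne j}\sqrt{s_is_j}\,\big(z_i(u)-z_i(u')\big)^2\le\tau .$$

Rounding an arbitrary $u\in U_{j,\sigma}$ towards zero to a grid direction changes $\langle u,x-y\rangle$ by at most $\tau$ for all $x,y\in X$. As $\|u\|_1\ge1$, it follows that

$$\max_{x\in X}\langle u,x\rangle\le\max_{y\in Y}\langle u,y\rangle+2\tau\|u\|_1 .$$

By homogeneity this holds for every $u$. The separation theorem gives $X\subseteq\operatorname{conv}Y+[-2\tau,2\tau]^d$. ∎

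**Lemma 4.2**
Let $k\ge3$ and $0<\eta\le1$. Every finite set $S\subseteq\Delta_k$ has a subset $L$ with $|L|\le C_k\eta^{-(k-2)/2}$ such that every point of $\operatorname{conv}S$ is within Hellinger distance $\eta$ of $\operatorname{conv}L$. For fixed $k$, the subset can be found in time polynomial in $1/\eta$ and the encoding length of $S$.

*Proof.* Every distribution has a coordinate of size at least $1/k$. At the cost of a factor $k$, it suffices to treat the distributions with $\mu_k\ge1/k$.

Put $d=k-1$, and let $\tau$ be the largest power of $1/4$ with $\tau\le\eta/k^2$. For $s\in\{1,1/4,\dots,\tau\}$, let $I_s=[s^2/16,s^2]$ if $s>\tau$, and let $I_\tau=[0,\tau^2]$. These intervals cover $[0,1]$. For a tuple $(s_1,\dots,s_d)$ of such scales, consider the polytope

$$\{\mu\in\operatorname{conv}S\mid\mu_k\ge1/k,\ \mu_i\in I_{s_i}\text{ for }i\le d\}.$$

The coordinates $x_i=\mu_i/s_i$ map it injectively into $\prod_i[0,s_i]$. If it is nonempty, apply Lemma 4.1 to its image.

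Let $\mu,\nu$ be points of this polytope whose images are within $\ell_\infty$-distance $2\tau$. We bound $|\sqrt{\mu_i}-\sqrt{\nu_i}|$ in each coordinate.

- If $s_i=\tau$, it is at most $\tau$.
- If $s_i>\tau$, it is at most $2\tau s_i/(s_i/2)=4\tau$.
- In coordinate $k$, it is at most $2d\tau/(2/\sqrt k)=d\sqrt k\,\tau$.

Hence $h(\mu,\nu)^2\le(16d+d^2k)\tau^2\le k^4\tau^2\le\eta^2$.

The number of points selected over all tuples of scales is at most

$$C_d\,\tau^{-(d-1)/2}\Big(\sum_{a\ge0}4^{-a/4}\Big)^d\le C_k\,\eta^{-(k-2)/2}.$$

By Carathéodory's theorem, each of them is a convex combination of at most $k$ points of $S$. Let $L$ consist of these points. The construction solves one linear program for each polytope and grid direction, and there are polynomially many of these. ∎

## 5 Libraries Induced by Golog Programs

We now build the libraries bottom-up.

**Theorem 5.1**
Let $k\ge3$ and $0<\eta\le1$. Every finite $k$-exit program has a system of libraries of size at most $C_k\eta^{-(k-2)/2}$ with the following properties.

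1. The library of $P$ depends only on $\eta$, on $P$, and on the procedures that $P$ calls directly or indirectly. All its variants are greedy for some pseudo-reward.
2. Every point of $K_P$ is within Hellinger distance $\eta\sqrt{D_PN_P}$ of $\operatorname{conv}L_P$.

For fixed $k$, the libraries can be computed in time polynomial in $1/\eta$, the size of the program and $\max_PN_P$.

*Proof.* Suppose the callees of $P$ have libraries. Let $S$ be the set of exit distributions of the greedy variants for all pseudo-rewards on a grid of mesh at most $\eta^2/8$ in $[0,1]^k$.

Rounding any $w\in[0,1]^k$ down to the grid shows that

$$\max_{\mu\in K'_P}\langle w,\mu\rangle\le\max_{\nu\in S}\langle w,\nu\rangle+\eta^2/8 .$$

By the minimax theorem, each $\mu\in K'_P$ therefore has a point $\nu\in\operatorname{conv}S$ with

$$\tfrac12\|\mu-\nu\|_1=\max_{w\in[0,1]^k}\langle w,\mu-\nu\rangle\le\eta^2/8,$$

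and so $h(\mu,\nu)\le\eta/2$. Apply Lemma 4.2 to $S$ with accuracy $\eta/2$, and keep one variant for each selected point. This gives the size bound and property 1. Moreover, every point of $K'_P$ is within distance $\eta$ of $\operatorname{conv}L_P$.

We prove property 2 by induction on the depth. For a node $v$ of $P$, let $E(v)$ be the largest sum of $\eta^2D_QN_Q$ over the call nodes on a path from $v$. We claim that every point of $K(v)$ is within distance $\sqrt{E(v)}$ of $K'(v)$.

This is clear at exit nodes. At a choice or chance node, approximate each component of the mixture, keep the weights, and apply Lemma 3.2. At a call of $Q$, also replace $\mu\in K_Q$ by a point of $\operatorname{conv}L_Q$ within distance $\eta\sqrt{D_QN_Q}$, and apply the same lemma. The claim follows by backward induction.

At the entry of $P$ we have $E(v)\le\eta^2(D_P-1)(N_P-1)$. By the triangle and Cauchy–Schwarz inequalities, the distance from any point of $K_P$ to $\operatorname{conv}L_P$ is at most

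$$\eta+\eta\sqrt{(D_P-1)(N_P-1)}\ \le\ \eta\sqrt{D_PN_P}.$$

Finally, the variants are deterministic, and an execution of $P$ passes at most $N_P$ times as many chance nodes as the program contains. All exit probabilities therefore have polynomial encoding length. This gives the time bound. ∎

**Corollary 5.2**
For $k\ge3$, every finite $k$-exit program with depth at most $D$ and at most $N$ invocations satisfies

$$V-V_m\le C_k\sqrt{DN}\,m^{-2/(k-2)}\qquad\text{for all }m\ge1.$$

*Proof.* By Theorem 5.1, some point of $\operatorname{conv}L_{\mathrm{main}}$, and hence some variant, loses at most $\eta\sqrt{DN}$. Choose $\eta$ so that the size bound equals $m$. If this would need $\eta>1$, the claim holds after enlarging the constant, because $V-V_m\le1$. ∎

### 5.1 Two Exits

The remaining case is elementary, and is closely related to an observation in [14].

**Proposition 5.3**
Every finite two-exit program has $V_2=V$. Its value can be approximated within $\varepsilon$ in time polynomial in its size and $\log(1/\varepsilon)$.

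*Proof.* Each $K_P$ is a segment. If $\operatorname{conv}L_Q=K_Q$ for all callees, the greedy variants for $(1,0)$ and $(0,1)$ attain its endpoints. So $V_2=V$ by induction.

Compute the endpoints bottom-up and round them to $b$ bits. The error for $P$ is at most $2^{-b}$ plus the largest sum of the callees' errors along a path. It is therefore at most $N_P2^{-b}$, and $\log N_P$ is polynomial in the size of the program. ∎

### 5.2 Learning the Libraries

Suppose now that the chance nodes draw from $J$ unknown distributions with at most $B$ outcomes each, and that it is known which node uses which. In [4] there is one such distribution for each stochastic action and each cell of its partition. We assume that each of them can be sampled.

**Corollary 5.4**
Let $k\ge3$ and $\varepsilon,\delta\in(0,1)$. Draw $n$ samples from each distribution, where

$$n\ge16\,T\varepsilon^{-2}\big(B\ln(n+1)+\ln(J/\delta)\big).$$

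Build the libraries of Theorem 5.1 for the empirical distributions, with $\eta=\varepsilon/(2\sqrt{DN})$. With probability at least $1-\delta$, the following holds for every finite $k$-exit program over these distributions with depth at most $D$, at most $N$ invocations, and at most $T$ chance steps on any execution path. The variant of the main procedure that is best in the empirical model is $\varepsilon$-optimal in the true one.

*Proof.* The empirical distribution $\hat p$ satisfies $\Pr[\mathrm{KL}(\hat p\|p)>t]\le(n+1)^Be^{-nt}$ [7, Theorem 11.2.1], and $h^2\le\mathrm{KL}$. With probability at least $1-\delta$, all $J$ estimates thus have $h^2\le\varepsilon^2/(16T)$.

Apply Lemma 3.2 by backward induction on the execution tree of an arbitrary policy. Its expected payoffs in the two models differ by at most $\varepsilon/4$. The selected variant loses at most $\varepsilon/2$ in the empirical model, and hence at most $\varepsilon$ in the true one. ∎

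Since the library of a procedure does not depend on its callers, it is learned once and reused in all these programs.

## 6 A Matching Lower Bound

The idea is to store the first and second moments of a random vector in the exit probabilities. Each caller adds a shift to this vector, and the agent is rewarded for cancelling all shifts. To do so, it has to pass their sum down the call stack.

### 6.1 Encoding Moments by Exits

Let $k\ge3$ and $r=k-2$. Let $\pi$ be the uniform distribution on the exits, and for $x\in\mathbb R^r$ put

$$\phi(x)=\Big(x_1,\dots,x_r,\ \|x\|_2^2,\ -\sum_ix_i-\|x\|_2^2\Big).$$

A distribution *encodes* a random vector $X$ *at scale* $\lambda$ if it equals $\pi+\lambda\,\mathbb E\phi(X)$. If $\|x\|_1\le1/(2k)$, then $\pi+\phi(x)$ is a distribution.

A procedure can apply any affine map $M:\Delta_k\to\Delta_k$ to the exit distribution of a call: after exit $i$, it draws a new exit from $M(e_i)$.

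**Lemma 6.1**
Let $0<\theta<1$, $0<\lambda\le1$ and $\|\xi\|_1\le\theta/(4k)$. There is an affine map $M:\Delta_k\to\Delta_k$ that turns every encoding of any $X$ at scale $\lambda$ into the encoding of $X+\xi$ at scale $(1-\theta)\lambda$.

*Proof.* Let $Av=2\big(\sum_{i\le r}\xi_iv_i\big)(e_{k-1}-e_k)$. Then $\phi(x+\xi)=\phi(x)+A\phi(x)+\phi(\xi)$. Define

$$M(\mu)=\theta\pi+(1-\theta)\big(\mu+A(\mu-\pi)+\lambda\phi(\xi)\big).$$

This map acts on encodings as required, and the coordinates of $M(\mu)$ sum to $1$. Each coordinate of $A(\mu-\pi)+\lambda\phi(\xi)$ has absolute value at most $4\|\xi\|_1\le\theta/k$. Hence $M(\mu)\ge0$. ∎

A *chain* is a sequence of procedures of the following form. The last one selects a vector $x$ and draws its exit from $\pi+\phi(x)$. Each of the others selects a shift $\xi$, by choice or by chance, calls the next procedure, and applies the map of Lemma 6.1. All shifts of one procedure use the same $\theta$.

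Encodings at the same scale are preserved by mixing. By induction, under every policy the exit distribution of the first procedure encodes the sum $Z$ of $x$ and all shifts, at a scale $\lambda$ that does not depend on the policy. In particular, exit $k-1$ has probability $1/k+\lambda\,\mathbb E\|Z\|_2^2$.

For $0\le\beta\le1/4$, a *test* runs the chain and reports success with probability $\frac1{2k}+\beta$ after exit $k-1$, and with probability $\frac12+\frac1{2k}+\beta$ after any other exit. Thus

$$\Pr[\text{success}]=\tfrac12+\beta-\tfrac\lambda2\,\mathbb E\|Z\|_2^2. \tag{6.1}$$

### 6.2 Passing a Sum Down the Stack

The next lemma shows that the sum is rounded anew at every level, and that the squared rounding errors add up.

**Lemma 6.2**
Let $L\ge1$, $a>0$ and $b=a/L$. Let $\xi_1$ be uniform on $[0,a]^r$, let $\xi_2,\dots,\xi_L$ be uniform on $[0,b]^r$, and let $U_1,\dots,U_{L+1}$ be random seeds, all independent. Let $M_0$ be constant, and let $M_j\in\{1,\dots,m\}$ be a function of $(M_{j-1},\xi_j,U_j)$. If $X$ is a function of $(M_L,U_{L+1})$, then

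$$\mathbb E\Big\|X+\sum_j\xi_j\Big\|_2^2\ \ge\ e_*:=\min\Big\{\frac{b^2}4,\ \frac{Lt^2}2\Big\},\qquad\text{where }t=\frac a8(4m)^{-1/r}.$$

*Proof.* Put $S_j=\xi_1+\dots+\xi_j$, $\hat S_j=\mathbb E[S_j\mid M_j]$ and $\epsilon_j=\mathbb E\|S_j-\hat S_j\|_2^2$, with $S_0=0$. The left-hand side is at least $\epsilon_L$.

Let $Y_j=\hat S_{j-1}+\xi_j$. This is the conditional expectation of $S_j$ given $(M_{j-1},\xi_j,U_j)$, and $\hat S_j$ is a function of the same variables. By orthogonality,

$$\epsilon_j=\epsilon_{j-1}+\mathbb E\|Y_j-\hat S_j\|_2^2. \tag{6.2}$$

We may assume $\epsilon_L\le b^2/4$. By (6.2) and Markov's inequality, the event $G_j=\{\|S_{j-1}-\hat S_{j-1}\|_2\le b\}$ has probability at least $3/4$.

For $j\ge2$, the shift $\xi_j$ is independent of $(S_{j-1},\hat S_{j-1})$, and $S_{j-1}$ has density at most $a^{-r}$. So the law of $Y_j$, restricted to $G_j$, has density at $y$ at most

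$$b^{-r}\Pr\big[\|S_{j-1}-y\|_\infty\le2b\big]\le(4/a)^r.$$

The same bound holds for $j=1$, where $Y_1=\xi_1$.

The variable $\hat S_j$ takes at most $m$ values. The probability that $G_j$ holds and $Y_j$ is within distance $t$ of one of them is at most $m(2t)^r(4/a)^r=1/4$. Hence $\|Y_j-\hat S_j\|_2>t$ with probability at least $1/2$. Summing (6.2) gives $\epsilon_L\ge Lt^2/2$. ∎

**Theorem 6.3**
Let $k\ge3$, $D\ge2$, $N\ge D^5$ and $m\ge1$. There is a finite $k$-exit program with depth $D$ and at most $N$ invocations for which

$$V-V_m\ \ge\ c_k\min\big\{1,\ \sqrt{DN}\,m^{-2/(k-2)}\big\}.$$

*Proof.* Take $L=D-1$ and $a=1/(8k^2)$ in Lemma 6.2. Choose a mesh $\rho$ that divides $b$ and satisfies $L\rho\sqrt r\le\sqrt{e_*}/2$. Round the coordinates of all shifts down to multiples of $\rho$.

We use a chain of $L+1$ procedures. The first draws the rounded $\xi_1$, with $\theta=1/2$. For $2\le j\le L$, the $j$-th draws the rounded $\xi_j$, with $\theta=1/(2L)$. The last chooses any grid point $x\in[-2a,0]^r$. The conditions of Section 6.1 hold, and the final scale is

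$$\lambda=\tfrac12\big(1-\tfrac1{2L}\big)^{L-1}\ge\tfrac14 .$$

Let $n$ be the largest odd integer with $1+nL\le N$, so that $n\ge N/(3D)$. The main procedure performs the test with $\beta=0$ for $n$ rounds. It contains the first procedure of the chain as part of its own body. It pays $1$ if most rounds succeed and $0$ otherwise. This program has depth $D$ and at most $N$ invocations.

A policy that sees the stack can achieve $Z=0$ in every round. By (6.1), $V\ge1/2$.

Now fix libraries of size $m$, and condition on the history before a round. The variants named in the $L$ nested calls form a sequence $M_1,\dots,M_L$ as in Lemma 6.2, since a function of a rounded shift is a function of the shift. Rounding changes the sum of the shifts by at most $L\rho\sqrt r$ in norm. Therefore $\mathbb E\|Z\|_2^2\ge e_*/4$. By (6.1), the round succeeds with probability at most $1/2-\gamma$, where $\gamma=e_*/32$.

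It follows that $V_m\le F(1/2-\gamma)$, where $F(p)$ is the probability that most of $n$ independent trials with success probability $p$ succeed. Write $n=2q+1$. For $0\le x\le1/(2\sqrt n)$,

$$F'(\tfrac12-x)=n\binom{2q}q4^{-q}(1-4x^2)^q\ \ge\ n\cdot\frac1{\sqrt{2n}}\cdot\frac12\ \ge\ \frac{\sqrt n}3 .$$

Since $F(1/2)=1/2$, we get $V-V_m\ge\frac13\min\{\gamma\sqrt n,\frac12\}$. Finally,

$$\gamma\sqrt n\ \ge\ c_k\sqrt{N/D}\;\min\{D^{-2},\ Dm^{-2/r}\},$$

and the assumption $N\ge D^5$ gives the claim. ∎

Corollary 5.2 and Theorem 6.3 together prove the characterization stated in the introduction.

## 7 Small Programs with Three Exits

The programs of Theorem 6.3 have large bodies. We now show that small bodies do not help.

We use majority amplification. A procedure that calls another three times and reports the majority turns success probability $p$ into $f(p)=3p^2-2p^3$. The function $f$ is increasing. So if all variants of the callee succeed with probability at most $p$, all variants of the caller succeed with probability at most $f(p)$.

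Each application multiplies a bias $|p-1/2|\le1/4$ by at least $11/8$, and turns an error probability $q$ into at most $3q^2$. Hence $O(\log(1/\beta)+\log n)$ levels turn probabilities $1/2\pm\beta$ into probabilities within $2^{-n}$ of $1$ and $0$.

### 7.1 Finite Programs

**Theorem 7.1**

1. For every $n\ge1$ there is a finite three-exit program with $O(n)$ procedures of bounded size and $O(n)$-bit probabilities such that $V\ge1-2^{-n}$, but $V_m\le2^{-n}$ for all $m<2^n$.
2. Distinguishing $V\ge2/3$ from $V\le1/3$ for finite three-exit programs is PSPACE-complete.

*Proof.* A *subset-sum game* has an integer target and $\ell$ rounds. In each round, either the agent or an opponent selects one of two given integers. The agent wins if the selected integers sum to the target. Deciding whether the agent has a winning strategy is PSPACE-complete [11].

Let $W$ be $24$ times the largest absolute value in the game, which we may assume to be positive. Build a chain with $k=3$ and one procedure per round, with $\theta=1/2$ throughout. The shifts are the two integers of the round divided by $W$, and a fair coin plays for the opponent. The last procedure uses minus the target, divided by $W$. The final scale is $\lambda=2^{-\ell}$.

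Apply the test with $\beta=4^{-\ell}W^{-2}/4$. If $Z=0$ surely, it succeeds with probability $1/2+\beta$. If $\Pr[Z\ne0]\ge2^{-\ell}$, then $\mathbb EZ^2\ge2^{-\ell}W^{-2}$, and by (6.1) it succeeds with probability at most $1/2-\beta$. Put majority amplification on top, and pay $1$ for success.

If the agent has no winning strategy, every policy has $\Pr[Z\ne0]\ge2^{-\ell}$. This proves the hardness in part 2.

For part 1, take $\ell=2n$ and target $0$. For $j=1,\dots,n$, the opponent selects from $\{0,2^{j-1}\}$ in round $j$, and the agent selects from $\{0,-2^{j-1}\}$ in round $n+j$. The agent wins by copying. Under a system of libraries, the distribution of the agent's total is determined by the variant used for round $n+1$. The opponent's total is uniform on $2^n$ values. Hence $\Pr[Z=0]\le m2^{-n}\le1-2^{-n}$. As $\log(1/\beta)=O(n)$, part 1 follows.

For membership in PSPACE, compute $\max_{\mu\in K_P}\langle w,\mu\rangle$ by backward induction. At a call node, recurse with the values of its successors as the new $w$. Round every value to $b$ bits. All operations are nonexpansive in the maximum norm, so the total error is at most $2^{-b}$ times the number of nodes in the fully expanded program. That number is at most exponential, so a polynomial $b$ suffices. Each level of the recursion stores one number per node. ∎

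In part 1 the entire call stack can be written with $O(n)$ bits. Up to a constant factor, it therefore cannot be compressed at all.

### 7.2 Recursive Programs

**Theorem 7.2**
For three-exit programs with recursion, no algorithm distinguishes $V=1$ from $V\le1/2$. Moreover, no computable function of the program gives an $m$ with $V_m\ge V-1/4$.

*Proof.* It is undecidable whether a two-counter machine halts from zero counters [18]. We may assume that the machine empties its counters before it halts.

Represent counter values $(a,b)$ by $x=2^{-a}3^{-b}$. For $S\subseteq\{2,3\}$, let $G_S$ be the set of reciprocals of products of powers of the primes in $S$. A transition multiplies $x$ by a factor $f\in\{1/3,1/2,1,2,3\}$, and it is legal exactly when $fx\in G_S$. Here $S=\{2,3\}$ for increments and decrements, and $S$ omits the tested prime for a zero test.

*Coordinates.* Say that $\pi+\lambda(y,q,-y-q)$ has *coordinates* $(y,q)$ at scale $\lambda$, and define its *loss* at $x$ as $\ell(x)=q-2xy+x^2$. For $0\le\alpha,\alpha'\le1/2$, the affine map that multiplies the coordinates by $(\alpha,\alpha')$ sends $\Delta_3$ into itself, as one checks at the three vertices.

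*Checkers.* The procedure $C_S$ works at scale $1/6$. It may stop with coordinates $(1,1)$. It may also choose $p\in S$, call itself, and multiply the coordinates by $(1/p,1/p^2)$. Its deterministic terminating policies have exactly the coordinates $(g,g^2)$ with $g\in G_S$, and thus loss $(x-g)^2$.

*The machine.* Let $\lambda=1/216$, $c=1/36$ and $\kappa=1/32$. For each control state $s$ there is a procedure $P_s$ at scale $\lambda$, with the following options.

- It may give up, with coordinates $(0,0)$ and loss $x^2$.
- If $s$ is the halting state, it may stop with coordinates $(1,1-\kappa)$ and loss $(x-1)^2-\kappa$.
- It may choose a transition to a state $s'$, with data $f$ and $S$, and toss a fair coin. On heads it calls $C_S$ and multiplies the coordinates by $12\lambda(1-c)\,(f^{-1},f^{-2})$. On tails it calls $P_{s'}$ and multiplies them by $2c\,(f^{-1},f^{-2})$.

All multipliers are at most $1/2$. If the checker produces $g$ and $P_{s'}$ has loss $\ell'$, then the last option has loss

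$$\ell(x)=f^{-2}\big[(1-c)(fx-g)^2+c\,\ell'(fx)\big].$$

A deterministic terminating policy for the initial state $s_0$ selects a path of $T$ transitions, legal or not, and numbers $g_1,\dots,g_T$. With $x_0=1$ and $x_t=f_tx_{t-1}$, its loss at $1$ is

$$\ell(1)=\sum_{t=1}^T(1-c)c^{t-1}\frac{(x_t-g_t)^2}{x_t^2}+c^T\,\frac{\ell_{\mathrm{end}}(x_T)}{x_T^2},\tag{7.1}$$

where $\ell_{\mathrm{end}}$ is the loss of the final option. If the machine halts, its computation with $g_t=x_t$ gives $\ell(1)=-\kappa c^T<0$.

Suppose the machine does not halt. We show that always $\ell(1)\ge0$. Only the last term of (7.1) can be negative. In that case the path ends in the halting state, $x_T>1/2$, and the term is at least $-4\kappa c^T=-c^T/8$.

Let $t$ be the first illegal step of the path. Then $x_{t-1}=1/n$ for an integer $n$, and $x_t=f_t/n$ with $f_t\in\{1,2,3\}$. Also $g_t\ne x_t$, and $g_t$ is the reciprocal of an integer. If $g_t\ge x_t/2$, then $|x_t-g_t|\ge g_t/n\ge x_t^2/6$. Otherwise $|x_t-g_t|>x_t/2\ge x_t^2/6$, because $x_t\le3$.

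From $1/2<x_T\le3^{T-t}x_t$ we get $x_t^2\ge c^{T-t}/4$. So the $t$-th summand of (7.1) is at least

$$\frac{c^{t-1}x_t^2}{72}\ \ge\ \frac{c^{T-1}}{288}\ =\ \frac{c^T}8,$$

which proves $\ell(1)\ge0$.

*Amplification.* A procedure $B$ calls $P_{s_0}$ and succeeds with probability

$$\tfrac12-\tfrac\lambda8\,\ell(1)=\tfrac12-\tfrac18\big(\mu_2-2\mu_1+\tfrac13+\lambda\big),$$

where $\mu$ is the exit distribution of the call. This is an affine function of $\mu$ with values in $[0,1]$, so it can be implemented. The main procedure $A$ chooses between calling $B$ and taking the majority of three calls of $A$. Success pays $1$.

The value is the supremum over policies whose executions have bounded length. Indeed, the payoff of any policy is the limit of its payoffs within $t$ steps, and after step $t$ we can always choose to stop, to give up, or to call $B$. Under bounded policies, the exit distribution of $P_{s_0}$ is a mixture of those considered in (7.1).

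If the machine halts, $B$ can succeed with probability above $1/2$, and amplification gives $V=1$. Otherwise $B$ never exceeds $1/2$. By induction on the depth of the recursion neither does $A$, so $V\le1/2$. This proves the first statement.

For the second, fix $m$. A system of libraries is described by finitely many real parameters. Its exit probabilities are the least nonnegative solution of a system of polynomial equations in these parameters. The assertion $V_m>1/2$ is therefore a sentence in the decidable first-order theory of the reals. A computable $m$ with $V_m\ge V-1/4$ would let us decide halting. ∎

## 8 Related Work

The MAXQ framework [8] makes subtasks independent of their context by settling for recursive optimality, as does the system in [21]. In MAXQ, a pseudo-reward supplied by the designer expresses which exits are desirable. Theorem 5.1 can be read as choosing several pseudo-rewards per subtask automatically, with a guarantee relative to the hierarchical optimum. ALisp [1] attains that optimum by keeping a term for the value obtained after a procedure exits. In [17] this term is represented through exit distributions and exit values.

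Storing several policies for one subproblem goes back to the macro-actions of [13] and the policy caches of [20]. Both aim at covering the possible exit values. Wen et al. [24] bound the planning loss in terms of the quality of such a cover and the number of exits taken in an episode. In probabilistic model checking, [23] composes approximations of the sets of achievable exit probabilities, and [14] identifies cases in which a locally optimal policy suffices. The idea of a library and the use of convex sets of exit distributions are thus not ours. Our results differ from this work in three ways:

- The size bound is optimal up to a constant factor, jointly in depth, number of invocations and accuracy, in the range of Theorem 6.3.
- The lower bound applies to every way of summarizing the context by one of $m$ names, not only to covers of exit values.
- The errors of successive calls add in squares, while those of nested calls add linearly. This accounts for the factor $\sqrt{DN}$.

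Recursive MDPs were studied by Etessami and Yannakakis [10], and reinforcement learning for them in [12]. The single-exit case is tractable. For a sufficiently large fixed number of exits, [10] shows by a reduction from probabilistic automata that values cannot be approximated. We know of no earlier result of this kind for three exits, nor of a PSPACE lower bound for three exits without recursion.

Several ingredients of the proofs are classical. The exponent in Lemma 4.1 is that of Dudley [9] and of Bronshtein and Ivanov [6]. Improvements for thin bodies appear in [2], and our proof uses Minty's device of adding a point to its supporting direction [19]. Saving a square root of the horizon by a second-moment argument is familiar from the sample complexity of MDPs [3]. Simulating linear maps by stochastic ones is due to Turakainen [22], and squared differences are a standard tool for probabilistic automata of fixed dimension [5]. Subset sum was related to variance minimization in MDPs in [16].

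## 9 Conclusions

A procedure with $k$ exits can be learned independently of its callers, provided that what is learned is a library of policies. For finite programs with $k\ge3$, a call needs to pass only $\frac{k-2}4\log_2(DN/\varepsilon^2)+O_k(1)$ bits to stay within $\varepsilon$ of the hierarchical optimum. For small $\varepsilon$, $D\ge2$ and $N\ge D^5$, no scheme does better by more than an additive constant. One bit suffices for two exits, while three exits can require essentially the whole stack.

Several questions remain. We have not determined the exact dependence on the depth when $N<D^5$, and our results do not settle recursion with two exits. The learning guarantee assumes that every stochastic action can be sampled under each of its conditions. Finally, we take the exits as given. Since $k$ appears in the exponent, the most useful next step for Golog would be to derive small sets of exit formulas from the action theory, in the way that [4] derives state partitions.

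## References

[1] David Andre and Stuart J. Russell. State abstraction for programmable reinforcement learning agents. In *Proceedings of AAAI*, pages 119–125, 2002.

[2] Sunil Arya and David M. Mount. Optimal volume-sensitive bounds for polytope approximation. In *Proceedings of SoCG*, 2023.

[3] Mohammad Gheshlaghi Azar, Rémi Munos, and Hilbert J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3):325–349, 2013.

[4] Daniel Beck and Gerhard Lakemeyer. Reinforcement learning for Golog programs with first-order state-abstraction. *Logic Journal of the IGPL*, 20(5):909–942, 2012.

[5] Vincent D. Blondel and Vincent Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36(3):231–245, 2003.

[6] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

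[7] Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[8] Thomas G. Dietterich. Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research*, 13:227–303, 2000.

[9] Richard M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3):227–236, 1974.

[10] Kousha Etessami and Mihalis Yannakakis. Recursive Markov decision processes and recursive stochastic games. *Journal of the ACM*, 62(2), 2015.

[11] John Fearnley and Marcin Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243:26–36, 2015.

[12] Ernst Moritz Hahn, Mateo Perez, Sven Schewe, Fabio Somenzi, Ashutosh Trivedi, and Dominik Wojtczak. Recursive reinforcement learning. In *Advances in Neural Information Processing Systems 35*, 2022.

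[13] Milos Hauskrecht, Nicolas Meuleau, Leslie Pack Kaelbling, Thomas Dean, and Craig Boutilier. Hierarchical solution of Markov decision processes using macro-actions. In *Proceedings of UAI*, 1998.

[14] Sebastian Junges and Matthijs T. J. Spaan. Abstraction-refinement for hierarchical probabilistic models. In *Proceedings of CAV*, 2022.

[15] Hector Levesque, Raymond Reiter, Yves Lespérance, Fangzhen Lin, and Richard Scherl. Golog: A logic programming language for dynamic domains. *The Journal of Logic Programming*, 31(1–3):59–83, 1997.

[16] Shie Mannor and John N. Tsitsiklis. Mean-variance optimization in Markov decision processes. In *Proceedings of ICML*, 2011.

[17] Bhaskara Marthi, Stuart Russell, and David Andre. A compact, hierarchically optimal Q-function decomposition. In *Proceedings of UAI*, 2006.

[18] Marvin L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

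[19] George J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[20] Ronald Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. In *Proceedings of UAI*, 1998.

[21] Joelle Pineau, Geoffrey Gordon, and Sebastian Thrun. Policy-contingent abstraction for robust robot control. In *Proceedings of UAI*, 2003.

[22] Paavo Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21:303–309, 1969.

[23] Kazuki Watanabe, Marck van der Vegt, Ichiro Hasuo, Jurriaan Rot, and Sebastian Junges. Pareto curves for compositionally model checking string diagrams of MDPs. In *Proceedings of TACAS*, 2024.

[24] Zheng Wen, Doina Precup, Morteza Ibrahimi, André Barreto, Benjamin Van Roy, and Satinder Singh. On efficiency in hierarchical reinforcement learning. In *Advances in Neural Information Processing Systems 33*, 2020.
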